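# Higher-order Common Information Is Arbitrary on Collections of Five or More Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Østergaard's higher-order common information (HCI) measures what several random variables share by passing one of them through a sequence of information bottlenecks. It was expected not to increase when a source is added, and this was proved under a dominance assumption. We show that every nonnegative function on the subsets of size at least five of a finite index set is exactly the HCI of the corresponding subcollections of some finite-alphabet source. Five cannot be replaced by four, because Ramsey's theorem forces a weak form of monotonicity among sufficiently many sources. For subcollections of size at least three, we characterize the families on which the HCI can exceed a threshold. We also give three sources with zero HCI for which adding a fourth raises the HCI to its pairwise mutual-information upper bound.

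## I. Introduction

Information that is common to a collection of random variables should also be common to every part of that collection. For a measure $R$ of shared information, this suggests the monotonicity property:
$$
R(X_1,\dots,X_n)\le R(X_1,\dots,X_{n-1}). \tag{1}
$$

The Gács–Körner common information [2] satisfies (1), although it is neither submodular nor supermodular [3]. The multivariate Wyner common information measures a simulation cost and satisfies the reverse inequality [4]; see [5] for a recent comparison. In partial information decomposition, where redundancy refers to an external target, the analogue of (1) is a basic requirement [6]. Not every proposed redundancy measure meets it [7].

Østergaard [1] introduced the higher-order common information (HCI) as a stochastic version of intersection. A reference source is compressed repeatedly. Each compression solves an information-bottleneck problem [8], [9] for the next source, and its rate budget is the mutual information between that source and the current representation. For finite alphabets, Theorem 1 and Lemma 3 of [1] give:
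$$
C_{\mathrm{GK}}(X_1;\dots;X_n)\le R(X_1,\dots,X_n)\le\min_{i\ne j}I(X_i;X_j). \tag{2}
$$
The same work finds closed forms for scalar Gaussian sources and for a binary model. It expects (1) to hold in general, but proves it only when every stage has a *universally source-dominating* optimizer, from which all feasible competitors can be simulated [1, Lemma 9]. We know of no published proof or counterexample without this assumption.

In this paper, we determine how much of (1) survives. Let $f$ assign an arbitrary nonnegative number to every subset of $\{1,\dots,N\}$ with at least five elements. We construct a finite-alphabet source such that:
$$
R(\mathbf X_{\mathcal I})=f(\mathcal I)\qquad\text{whenever }|\mathcal I|\ge5. \tag{3}
$$
Thus, nonnegativity is the only general constraint on these values. In particular, no averaged or approximate version of (1) holds among them.

The size restriction in (3) is optimal. For $k\in\{3,4\}$ and sufficiently large $N$, every source for which the HCI is defined satisfies:
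$$
\min_{|\mathcal I|=k+1}R(\mathbf X_{\mathcal I})\le\max_{|\mathcal J|=k}R(\mathbf X_{\mathcal J}). \tag{4}
$$
For $k=3$, six sources suffice and five do not. For $k\ge5$, (3) shows that no number of sources suffices.

Property (1) itself already fails for $n=4$. The sequence $R(X_1,\dots,X_n)$, $3\le n\le N$, can be any nonnegative sequence. Moreover, a fourth source can move the HCI from zero to the upper bound in (2).

The construction uses several known ideas. Strong data-processing constants tensorize and can differ in the two directions of a pair [10], [11]. A bottleneck spends its rate on the most relevant independent components, as in the Gaussian solution [12], and it ignores whatever lies outside a sufficient statistic [13], [14]. Linear bottleneck curves appear in [15] and [1], and our basic channel is a random-subset channel of the kind analyzed in [16]. We combine these ideas to control every optimizer, for all references and all orderings at once. The forms that we need are proved below.

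### A. Notation

Information is measured in bits, and $U-V-W$ denotes a Markov chain. We write $[N]\triangleq\{1,\dots,N\}$, $\mathbf X=(X_1,\dots,X_N)$, and $\mathbf X_{\mathcal I}=(X_i)_{i\in\mathcal I}$.

A *word* $u=u_1\cdots u_m$ is a nonempty sequence of distinct elements of $[N]$, and $|u|=m$ is its length. We write $j\in u$ if $j$ is a letter of $u$, and $wj$ for the word $w$ followed by the letter $j$. A word *orders* $\mathcal I$ if its letters are exactly the elements of $\mathcal I$. The *rank* of $i$ in $\mathcal I$ is $r$ if $i$ is the $r$th smallest element of $\mathcal I$.

### B. Paper organization

Section II recalls the HCI and reduces our questions to combinatorial questions about words. Section III proves (3), and Section IV proves (4). Section V treats nested collections. The two longer proofs are given in the appendix.

## II. Higher-order Common Information of Subcollections

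In this section, we restate the definition from [1], derive the constraints imposed by data processing, and state a converse.

### A. Definition of HCI

Given a representation $T$ and a target source $Y$, an auxiliary $S$ is *feasible* if it satisfies the Markov-chain, information-matching, and target-minimality constraints:

- (MC) $S-T-\mathbf X$.
- (IM) $I(S;T)\le I(T;Y)$.
- (TM) $S$ is almost surely a function of every $G=g(S)$ for which $Y-G-S$.

We call $I(T;Y)$ the *budget* and $I(S;Y)$ the *relevance*. Let $\mathcal A(T,Y)$ be the set of feasible auxiliaries of maximal relevance. Auxiliaries take values in standard Borel spaces. Each is specified by its kernel $P_{S|T}$, so it does not matter whether (MC) refers to $\mathbf X$ or to the subcollection under study.

**Definition 1 (HCI [1]).** Define sets of representations recursively by:
$$
\mathcal T(i)\triangleq\{X_i\},\qquad \mathcal T(wj)\triangleq\bigcup_{T\in\mathcal T(w)}\mathcal A(T,X_j).
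$$
The *value* of a word $u=wk$ is:
$$
v(u)\triangleq\sup_{T\in\mathcal T(w)}\ \min_{j\in u}I(T;X_j). \tag{5}
$$
For $|\mathcal I|\ge2$ and $i\in\mathcal I$, let $V_i(\mathcal I)$ be the largest value of a word that begins with $i$ and orders $\mathcal I$. Then:
$$
R(\mathbf X_{\mathcal I})\triangleq\min_{i\in\mathcal I}V_i(\mathcal I). \tag{6}
$$

The first letter of a word is the reference. The last letter enters the minimum in (5) but is not processed.

As in [1], we consider only sources whose optimizer sets are nonempty. For finite alphabets, this is automatic.

**Lemma 1.** If $Y$ has a finite alphabet, then $\mathcal A(T,Y)$ is nonempty.

*Proof:* Let $\Pi=P_{Y|T}$, a random point of a compact simplex $\mathcal P$. Consider the laws of $(\Pi,S)$ on $\mathcal P^2$ that have the given first marginal and satisfy $\mathbb E[\Pi|S]=S$ and $I(S;\Pi)\le I(T;Y)$. This set contains the law with $S=P_Y$. It is weakly compact, because mutual information is lower semicontinuous and the first condition says that $\mathbb E[(\Pi-S)g(S)]=0$ for every continuous $g$.

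Generate $S$ from $\Pi$ according to such a law. Then $P_{Y|S}=S$, which implies (TM), and $I(S;T)=I(S;\Pi)$. Hence $S$ is feasible. Its relevance is $H(Y)$ minus the expected entropy of the probability vector $S$. This is continuous in the law and therefore has a maximum. Finally, any feasible $S'$ gives such a law with the same relevance, by taking $S=P_{Y|S'}$. ∎

### B. Upper Bounds from Data Processing

A word $u'$ is a *shortening* of $u$, written $u'\preceq u$, if:
$$
u'=u_1\cdots u_p\,u_q\qquad\text{for some }1\le p<q\le|u|.
$$
Thus, a shortening consists of a prefix and one later letter. The relation is reflexive and transitive. A shortening is *proper* if $u'\ne u$.

**Lemma 2.** If $u'\preceq u$, then $v(u)\le v(u')$.

*Proof:* Every representation $T$ in the supremum defining $v(u)$ is obtained by applying stochastic kernels to some $T'\in\mathcal T(u_1\cdots u_p)$. Hence $I(T;X_j)\le I(T';X_j)$ for all $j$. Moreover, every letter of $u'$ is a letter of $u$. ∎

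Lemma 2 allows either of the last two letters to be deleted. The natural proof of (1) would require the deletion of earlier letters as well.

### C. A Converse

A set $\mathcal L$ of words of length at least three is *closed* if it contains all shortenings of its words that have length at least three. A word of $\mathcal L$ is *maximal* if it is not a proper shortening of a word of $\mathcal L$. The closed set *generated* by a list of words consists of all their shortenings of length at least three.

**Theorem 1 (Realization of closed sets).** Let $N\ge3$, let $\mathcal L$ be closed, and assign a weight $c_u>0$ to each $u\in\mathcal L$. There is a finite-alphabet source such that every word $u$ of length at least three satisfies:
$$
\begin{aligned}
v(u)&=0 &&\text{if }u\notin\mathcal L,\\
v(u)&\ge c_u &&\text{if }u\in\mathcal L,\\
v(u)&=c_u &&\text{if $u$ is maximal in }\mathcal L.
\end{aligned}
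$$

*Proof:* See Appendix A. ∎

**Remark 1.** The proof controls every stage-wise optimizer, and its upper bounds do not use (TM). Theorem 1 therefore remains true if (TM) is dropped, or if the supremum in (5) is replaced by an infimum.

Let $\mathcal F(\mathcal L)$ be the family of sets $\mathcal I$ with $|\mathcal I|\ge3$ such that every $i\in\mathcal I$ begins a word of $\mathcal L$ that orders $\mathcal I$.

**Corollary 1 (Level sets of the HCI).** For a family $\mathcal F$ of subsets of $[N]$ of size at least three, the following are equivalent:

1. For some source and some $t\ge0$, $\mathcal F=\{\mathcal I:|\mathcal I|\ge3,\ R(\mathbf X_{\mathcal I})>t\}$.
2. $\mathcal F=\mathcal F(\mathcal L)$ for some closed $\mathcal L$.
3. For every $c>0$, some finite-alphabet source has HCI at least $c$ on $\mathcal F$ and zero on all other sets of size at least three.

*Proof:* Given 1), the set $\mathcal L=\{u:|u|\ge3,\ v(u)>t\}$ is closed by Lemma 2, and (6) gives 2). Theorem 1 with all weights equal to $c$ shows that 2) implies 3). Finally, 3) implies 1) with $t=0$. ∎

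Consequently, consider any proposed inequality that bounds a minimum of HCI values by a maximum of HCI values, all on sets of size at least three. Either it follows from Lemma 2, or it fails for a finite-alphabet source with the maximum equal to zero and the minimum arbitrarily large.

## III. HCI for Five or More Sources

In this section, we prove the main result. By (6), it is enough that one reference in each set has the prescribed value and that the others have at least that value. We assign this task to the reference of rank three.

**Theorem 2 (The HCI is an arbitrary set function).** Let $N\ge5$, and let $f(\mathcal I)\in[0,\infty)$ be given for every $\mathcal I\subseteq[N]$ with $|\mathcal I|\ge5$. There is a finite-alphabet source such that $R(\mathbf X_{\mathcal I})=f(\mathcal I)$ for all these sets.

*Proof:* For every $\mathcal I$ with $f(\mathcal I)>0$ and every $i\in\mathcal I$, define a word $u(\mathcal I,i)$ that begins with $i$. The remaining elements of $\mathcal I$ follow in decreasing order if $i$ has rank three, and in increasing order otherwise. Let $\mathcal L$ be generated by these words.

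Call a word *critical* if its length is at least five and exactly two of its letters are smaller than its first letter. We claim that no proper shortening of a generator $u(\mathcal I,i)$ is critical. There are three cases.

- If $i$ has rank one or two, then at most one letter of the generator is smaller than $i$.
- If $i$ has rank three, then the two smaller letters are the last two letters of the generator. No proper shortening contains both.
- If $i$ has rank at least four, then the second, third, and fourth letters are smaller than $i$. Every shortening of length at least five retains all three.

This proves the claim. The critical words of $\mathcal L$ are therefore exactly the generators whose reference has rank three, and they are maximal. Give the critical generator that orders $\mathcal I$ the weight $f(\mathcal I)$, give all other words the weight $\max f$, and apply Theorem 1.

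Fix $\mathcal I$ with $|\mathcal I|\ge5$, and let $i$ have rank three in $\mathcal I$. Every word that begins with $i$ and orders $\mathcal I$ is critical. If $f(\mathcal I)=0$, none of these words belongs to $\mathcal L$, so $R(\mathbf X_{\mathcal I})=V_i(\mathcal I)=0$.

If $f(\mathcal I)>0$, exactly one of them belongs to $\mathcal L$, and $V_i(\mathcal I)=f(\mathcal I)$. Every other reference $j\in\mathcal I$ satisfies:
$$
V_j(\mathcal I)\ge v(u(\mathcal I,j))\ge\max f.
$$
Hence $R(\mathbf X_{\mathcal I})=f(\mathcal I)$. ∎

**Example 1.** There is a source for which every subcollection of at least five variables has an HCI of one bit if its size is even, and zero if its size is odd. Adding *any* further variable to such an odd subcollection increases its HCI. △

## IV. HCI for Three and Four Sources

The preceding proof uses a rank that has at least two elements on each side. Smaller sets have no such rank. We now show that this leads to inequalities for all sources, including those with continuous alphabets.

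We use Ramsey's theorem [17]: for all $k$ and $m$, there is an $N_0(k,m)$ such that every coloring of the $k$-subsets of $[N]$ with $k$ colors, where $N\ge N_0(k,m)$, has an $m$-subset whose $k$-subsets all have the same color.

**Theorem 3 (Residual monotonicity).** Let $k\in\{3,4\}$, $m>k$, and $N\ge N_0(k,m)$. For every source with $N$ components whose optimizer sets are nonempty, there is an $m$-element set $\mathcal K\subseteq[N]$ such that:
$$
R(\mathbf X_{\mathcal I})\le\max_{\mathcal J\subseteq\mathcal I,\ |\mathcal J|=k}R(\mathbf X_{\mathcal J})
\qquad\text{for all }\mathcal I\subseteq\mathcal K,\ |\mathcal I|\ge k. \tag{7}
$$

*Proof:* For each $k$-set $\mathcal J$, choose a reference attaining the minimum in (6), and color $\mathcal J$ by the rank of that reference. Let $\mathcal K$ be an $m$-set whose $k$-subsets all have color $r$. Reversing the order of $[N]$ replaces $r$ by $k+1-r$. Since $k\le4$, we may assume that $r\le2$.

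Let $i$ have rank $r$ in $\mathcal I\subseteq\mathcal K$, and let $u$ be a word attaining $V_i(\mathcal I)$. Take the first $k-1$ letters of $u$. Append $\min\mathcal I$ if it is not among them, and append $u_k$ otherwise. The resulting shortening $u'$ orders a $k$-set $\mathcal J$ that contains both $i$ and $\min\mathcal I$.

Since $r\le2$, the rank of $i$ in $\mathcal J$ is again $r$. Thus, $i$ is the chosen reference of $\mathcal J$, and Lemma 2 gives:
$$
R(\mathbf X_{\mathcal I})\le v(u)\le v(u')\le V_i(\mathcal J)=R(\mathbf X_{\mathcal J}).
$$
This proves (7). ∎

Taking $m=k+1$ proves (4). In particular, for large $N$, no source has zero HCI on all four-element sets and positive HCI on all five-element sets. **The number five in Theorem 2 is therefore optimal.**

For $k=3$, we can find the exact number of sources needed in (4).

**Theorem 4 (A six-source inequality).** Among any six sources whose optimizer sets are nonempty, there are distinct indices $i,j,k,l$ such that:
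$$
R(X_i,X_j,X_k,X_l)\le\max\{R(X_i,X_j,X_k),\,R(X_i,X_j,X_l)\}. \tag{8}
$$
In contrast, there are five finite-alphabet sources such that any three have zero HCI and any four have an HCI of one bit.

*Proof:* Choose a minimizing reference in each of the 20 triples. Some index $i$ is chosen at least four times. Removing $i$ from these triples leaves at least four pairs on five indices, and two of the pairs must intersect. Hence $i$ is a minimizing reference of two triples $\{i,j,k\}$ and $\{i,j,l\}$.

A word that begins with $i$ and orders $\{i,j,k,l\}$ has two shortenings of length three. They order two of the three triples in this set that contain $i$. At least one of them therefore orders $\{i,j,k\}$ or $\{i,j,l\}$, and Lemma 2 gives (8).

For the second statement, index the sources by $\mathbb Z_5$. For every $e\ne i$, choose a word that orders $\mathbb Z_5\setminus\{e\}$ and has first letter $i$ and second letter $2i-e$. Apply Theorem 1, with unit weights, to the closed set $\mathcal L$ generated by these words. The generators are maximal, so every four-element set has HCI one.

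Every triple in $\mathbb Z_5$ has the form $\{i-d,i,i+d\}$. A three-letter word of $\mathcal L$ that begins with $i$ has the letters $i,\,2i-e,\,k$, where $k\ne e$. It cannot order this triple, since that would require $k=e$. Hence $V_i$ vanishes on the triple. ∎

## V. HCI for Nested Collections

We now return to (1). Along a single nested sequence, the obstruction of Section IV does not arise.

**Corollary 2 (Arbitrary sequences).** For all $r_3,\dots,r_N\in[0,\infty)$, there is a finite-alphabet source with $R(X_1,\dots,X_n)=r_n$ for $n=3,\dots,N$.

*Proof:* For each $n$ with $r_n>0$ and each $i\in[n]$, take as a generator the letter $i$ followed by the rest of $[n]$ in decreasing order. Its first two letters include $n$, so each of its shortenings of length at least three has largest letter $n$.

Hence the only generated words that order $[n]$ are the generators of length $n$, and these are maximal. Give them weight $r_n$, give all other words weight one, and apply Theorem 1. ∎

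The HCI can also be present in a whole collection while being absent from all its parts of size at least three.

**Example 2.** Let $N\ge4$ and $c>0$. Apply Theorem 1, with all weights equal to $c$, to the closed set generated by the $N$ cyclic shifts of $12\cdots N$. Then $R(\mathbf X)=c$.

A set $\mathcal I$ with $3\le|\mathcal I|<N$ contains an index $i$ whose cyclic successor is not in $\mathcal I$. Every generated word that begins with $i$ contains this successor. Therefore, $R(\mathbf X_{\mathcal I})=0$. △

The sources of Theorem 1 can have pairwise mutual informations far above the prescribed HCI values. One might therefore hope that (1) holds up to a small fraction of the pairwise bound. The next result rules this out.

**Theorem 5 (The largest possible increase).** There is a finite-alphabet source such that:
$$
R(X_1,X_2,X_3)=0,\qquad R(X_1,X_2,X_3,X_4)=\min_{1\le i<j\le4}I(X_i;X_j)=1.
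$$

*Proof:* See Appendix B. ∎

## Appendix

### A. Proof of Theorem 1

We first solve a one-stage problem and construct a suitable channel.

A pair $(Z,Y)$ of finite-alphabet variables is *$\alpha$-contracting* if $I(S;Y)\le\alpha I(S;Z)$ whenever $S-Z-Y$. It is *$\alpha$-linear* if, in addition, $I(Z;Y)=\alpha H(Z)$. A pair with independent members is $0$-contracting, and a pair with constant $Z$ is $\alpha$-linear for every $\alpha\ge0$.

The following is the standard tensorization argument; see [8], [11].

**Lemma 3.** Let $(Z_t,Y_t)$, $t=1,\dots,m$, be mutually independent pairs, where the $t$th pair is $\alpha_t$-contracting. Write $Z^t=(Z_1,\dots,Z_t)$, and similarly for $Y^t$. If $S-Z^m-Y^m$, then:
$$
I(S;Y^m)\le\sum_{t=1}^m\alpha_t I(S;Z_t|Z^{t-1}).
$$
In particular, independent products of $\alpha$-contracting pairs are $\alpha$-contracting, and the same holds for $\alpha$-linear pairs.

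*Proof:* Independence and the Markov chains $Y^{t-1}-(S,Z^{t-1})-Y_t$ and $(S,Z^{t-1})-Z_t-Y_t$ give:
$$
\begin{aligned}
I(S;Y_t|Y^{t-1})&=I(S,Y^{t-1};Y_t)\le I(S,Z^{t-1};Y_t)\\
&\le\alpha_tI(S,Z^{t-1};Z_t)=\alpha_tI(S;Z_t|Z^{t-1}).
\end{aligned}
$$
Summing over $t$ proves the lemma. ∎

The next lemma shows that a large linear component acts as a threshold. Components with larger slope are kept entirely, and components with smaller slope are discarded entirely.

**Lemma 4 (One-stage threshold).** Let $\alpha_1>\alpha_2>\alpha_3\ge0$. Let $(Z_1,Y_1)$, $(Z_2,Y_2)$, and $(Z_3,Y_3)$ be mutually independent pairs that are $\alpha_1$-linear, $\alpha_2$-linear, and $\alpha_3$-contracting, respectively. Let the target be $Y=(Y_1,Y_2,Y_3)$. Suppose that $Z=(Z_1,Z_2,Z_3)$ is a function of $T$, that $T-Z-Y$, and that $\Delta\triangleq I(Z;Y)$ satisfies:
$$
H(Z_1)\le\Delta\le H(Z_1)+H(Z_2). \tag{9}
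$$
Then the optimal relevance is:
$$
F\triangleq\alpha_1H(Z_1)+\alpha_2\bigl(\Delta-H(Z_1)\bigr),
$$
and every $S\in\mathcal A(T,Y)$ satisfies:
$$
H(Z_1|S)=0,\qquad S-(Z_1,Z_2)-T. \tag{10}
$$

*Proof:* The budget is $I(T;Y)=\Delta$. Let $S$ satisfy (MC) and (IM), and define:
$$
r_1=I(S;Z_1),\quad r_2=I(S;Z_2|Z_1),\quad r_3=I(S;T|Z_1,Z_2).
$$
Then $r_1+r_2+r_3\le\Delta$ and $I(S;Z_3|Z_1,Z_2)\le r_3$. Since $S-Z-Y$, Lemma 3 gives:
$$
\begin{aligned}
I(S;Y)&\le\alpha_1r_1+\alpha_2r_2+\alpha_3r_3\\
&\le F-(\alpha_1-\alpha_2)H(Z_1|S)-(\alpha_2-\alpha_3)r_3.
\end{aligned}\tag{11}
$$

By (9), there is a $\lambda\in[0,1]$ with $\lambda H(Z_2)=\Delta-H(Z_1)$. Let $S_0$ consist of $Z_1$ and a copy of $Z_2$ that is independently erased with probability $1-\lambda$. Then $I(S_0;T)=\Delta$ and $I(S_0;Y)=F$.

Merge the values of $S_0$ that induce the same conditional law of $Y$. This enforces (TM), preserves the relevance, and does not increase the rate. The optimum is therefore $F$, and (11) forces (10) for every optimizer. ∎

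We also need a channel whose forward slope exceeds its reverse contraction constant. It prevents one reference from using components intended for another.

**Lemma 5 (A one-way channel).** For every $0<\alpha\le11/32$, there is a channel $W_\alpha$ with input alphabet $\mathbb F_2^2$ and a finite output alphabet that has the following property. If the input $K$ is uniform and $Y$ is the output, then $(K,Y)$ is $\alpha$-linear and $(Y,K)$ is $1/3$-contracting.

*Proof:* Let $K,K',K''$ be independent and uniform, and put $\gamma=32\alpha/11$. Using an independent coin, let $Y$ be the affine hull of $K,K',K''$ with probability $\gamma$, and the whole plane otherwise.

Then $Y=K+L$, where the subspace $L$ is independent of $K$ and is determined by $Y$. It equals $\{0\}$ with probability $\gamma/16$. It equals each of the three one-dimensional subspaces $L_1,L_2,L_3$ with probability $3\gamma/16$. Otherwise, it is the whole plane.

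Let $K_t$ be the coset of $L_t$ that contains $K$. If $S-K-Y$, then $L$ is independent of $(S,K)$, so:
$$
I(S;Y)=\frac{\gamma}{16}I(S;K)+\frac{3\gamma}{16}\sum_{t=1}^3I(S;K_t).
$$
The $K_t$ are pairwise independent fair bits. Hence $I(S;K_s)+I(S;K_t)\le I(S;K)$ for $s\ne t$, and the sum is at most $\frac32I(S;K)$. It follows that $I(S;Y)\le\alpha I(S;K)$, with equality for $S=K$. (This forward bound is also a special case of [16, Theorem 1.1].)

For the reverse direction, generate $S$ from $Y$ alone. The construction is symmetric in the independent variables $K,K',K''$. Therefore:
$$
3I(S;K)\le I(S;K,K',K'')\le I(S;Y).
$$
This proves the lemma. ∎

*Proof of Theorem 1:* We define the source, determine what every optimizer retains, and then compute the values.

**The source.** Since $11/32>1/3$, we can choose slopes:
$$
\tfrac{11}{32}\ge a_2>b_2>a_3>b_3>\dots>a_N>b_N>\tfrac13.
$$
Choose positive even integers $h_N,h_{N-1},\dots,h_2$, in this order, such that $h_m\ge3c_u$ for all $u\in\mathcal L$ and:
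$$
h_m\ge3\sigma_m,\qquad \sigma_m\triangleq\sum_{u\in\mathcal L:\ |u|>m}h_{|u|}. \tag{12}
$$

Let $\mathcal L^+$ consist of $\mathcal L$ and all two-letter words. For a maximal word $u$ of $\mathcal L$, put $\beta_u=c_u/h_{|u|}\le1/3$. For every other $u\in\mathcal L^+$, put $\beta_u=b_{|u|}$.

For each $u\in\mathcal L^+$, let $D_u$ be a block of $h_{|u|}/2$ independent uniform symbols of $\mathbb F_2^2$, so that $H(D_u)=h_{|u|}$. Define the observation $Y_{u,j}$ by:
$$
Y_{u,j}\triangleq
\begin{cases}
D_u,& j=u_1,\\
D_u\text{ sent through }W_{a_m},& j=u_m,\ 1<m<|u|,\\
D_u\text{ sent through }W_{\beta_u},& j=u_{|u|},\\
\text{a constant},& j\notin u.
\end{cases}
$$
The channels act symbol by symbol. All blocks and all channel noises are independent. Finally, set:
$$
X_j\triangleq(Y_{u,j})_{u\in\mathcal L^+}.
$$

**The optimizers.** Let $M_w$ be the tuple of blocks $D_u$ for which $w$ is a proper prefix of $u$. An empty tuple is a constant. We claim that, for every word $w$ with $|w|\ge2$ and every $T\in\mathcal T(w)$:
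$$
H(M_w|T)=0,\qquad T-M_w-X_k\quad\text{for all }k\notin w. \tag{13}
$$

We prove (13) for $x=wj$ by induction on $m=|x|\ge2$. Fix $T\in\mathcal T(w)$ and $S\in\mathcal A(T,X_j)$. Define $Z=(Z_u)_{u\in\mathcal L^+}$ as follows.

- If $m=2$ and $w=i$, put $Z_u=Y_{u,i}$, so that $Z=X_i=T$.
- If $m\ge3$, put $Z_u=D_u$ when $w$ is a proper prefix of $u$, and let $Z_u$ be constant otherwise. Then $Z$ is equivalent to $M_w$.

In both cases, $Z$ is a function of $T$ and $T-Z-X_j$; for $m\ge3$, this is the induction hypothesis. The pairs $(Z_u,Y_{u,j})$ are mutually independent, so the budget is:
$$
\Delta=\sum_{u\in\mathcal L^+}I(Z_u;Y_{u,j}). \tag{14}
$$
For $m\ge3$, only words with $x\preceq u$ contribute to this sum.

Suppose first that $x\notin\mathcal L^+$, so that $m\ge3$. Since $\mathcal L$ is closed, $\Delta=0$ and $M_x$ is constant. The constraints (IM) and (MC) make $S$ independent of $\mathbf X$, and (13) holds for $x$.

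Now suppose that $x\in\mathcal L^+$. We divide the pairs into the three groups of Lemma 4.

1. The first group consists of the words having $x$ as a proper prefix. Its input is $M_x$, and it is $a_m$-linear.
2. The second group is the word $x$. Its input is $D_x$, and it is $\beta_x$-linear.
3. The third group consists of all remaining words.

If $x$ is maximal in $\mathcal L$, the first group is empty and the third is $0$-contracting. Moreover, $\Delta=\beta_xh_m\le H(D_x)$. Thus, Lemma 4 applies with slopes $a_m>\beta_x>0$.

Otherwise, $m<N$ and $\beta_x=b_m$. A pair in the third group with two nonconstant members is of one of two types.

- The word $w$ is a proper prefix of $u$, and $j$ occurs in $u$ after position $m$. The pair is then linear with slope at most $a_{m+1}$.
- We have $w=i$, and $i$ is a letter of $u$ other than the first. By Lemmas 3 and 5, $(Y_{u,i},D_u)$ is $1/3$-contracting. Since $Y_{u,i}-D_u-Y_{u,j}$, the same holds for $(Y_{u,i},Y_{u,j})$.

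By Lemma 3, the third group is $a_{m+1}$-contracting.

It remains to check (9). The contribution of $x$ to (14), together with (12), gives:
$$
\Delta\ge b_mh_m\ge\sigma_m\ge H(M_x).
$$
Each word $u$ contributes at most $\frac{11}{32}h_{|u|}$, because at least one member of a contributing pair is a channel output of $D_u$. The only words that can contribute are $x$, words longer than $x$, and, when $m=2$, the reversal of $x$. Therefore:
$$
\Delta\le\tfrac{11}{32}(2h_m+\sigma_m)\le\tfrac{77}{96}h_m<H(D_x).
$$
Thus, Lemma 4 applies with slopes $a_m>b_m>a_{m+1}$.

In both cases, (10) and (MC) yield:
$$
H(M_x|S)=0,\qquad S-(M_x,D_x)-\mathbf X.
$$
For $k\notin x$, the block $D_x$ is independent of $(M_x,X_k)$. Hence:
$$
I(S;X_k|M_x)\le I(D_x;X_k|M_x)=0.
$$
This completes the proof of (13).

**The values.** Let $u=wk$ have length at least three, and let $T\in\mathcal T(w)$. By (13):
$$
I(T;X_k)=I(M_w;X_k)=\sum_{u'\in\mathcal L:\ u\preceq u'}I(D_{u'};Y_{u',k}). \tag{15}
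$$
If $u\notin\mathcal L$, the sum is empty and $v(u)=0$.

If $u\in\mathcal L$, then $T$ determines $D_u$. For every $j\in u$, we therefore have:
$$
I(T;X_j)\ge I(D_u;Y_{u,j})\ge\beta_uh_{|u|}\ge c_u,
$$
so $v(u)\ge c_u$. If $u$ is maximal, then (15) has the single term $\beta_uh_{|u|}=c_u$, so $v(u)=c_u$. ∎

### B. Proof of Theorem 5

Let $A_t,B_t,Q_t$, $t=1,\dots,4$, be fair bits that are mutually independent except that $B_3=B_1$. Define:
$$
G_t\triangleq(B_t,A_t),\qquad J_t\triangleq(Q_t,\ A_t\oplus B_tQ_t).
$$
The variable $J_t$ reveals one of the two independent bits $A_t$ and $A_t\oplus B_t$, selected by $Q_t$. This is the pair used in the proof of [1, Lemma 2]. If $S-G_t-J_t$, then:
$$
I(S;J_t)=\tfrac12I(S;A_t)+\tfrac12I(S;A_t\oplus B_t)\le\tfrac12I(S;G_t),
$$
with equality for $S=G_t$. The joint law of $(G_t,J_t)$ is symmetric, so both $(G_t,J_t)$ and $(J_t,G_t)$ are $1/2$-linear.

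Let $E$ be an independent string of eight fair bits. Let $\widetilde E$ be a copy of $E$ that is independently erased with probability $1/4$, so that $(E,\widetilde E)$ is $3/4$-linear. Put:
$$
U_1=(J_1,J_2,J_3,J_4),\qquad U_2=(G_1,G_2),\qquad U_3=(Q_1,G_3,G_4),
$$
and define the source by:
$$
X_1=(U_1,\widetilde E),\quad X_2=U_2,\quad X_3=(U_3,E),\quad X_4=(U_1,U_2,U_3).
$$

Because $A_t$ masks $B_t$ in $J_t$, we have the following independence properties.

- The variables $(G_1,J_1)$, $(G_2,J_2)$, $J_3$, and $J_4$ are mutually independent.
- The variables $J_1$, $J_2$, $(G_3,J_3)$, and $(G_4,J_4)$ are mutually independent.
- The bit $B_1$ is independent of $X_1$.

Furthermore, $X_2$ and $X_3$ share $B_1$ and are otherwise independent. Thus, $I(X_2;X_3)=1$.

**Three sources.** Take $X_3$ as the reference. If $X_2$ is processed, apply Lemma 4 with $Z_1=Y_1=B_1$, a constant second pair, and slopes $1>\frac12>0$. Every optimizer depends on $X_3$ only through $B_1$, and is therefore independent of $X_1$.

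If $X_1$ is processed, apply Lemma 4 to the pairs:
$$
(Q_1,J_1),\qquad(E,\widetilde E),\qquad\bigl((G_3,G_4),(J_2,J_3,J_4)\bigr),
$$
with slopes $1>\frac34>\frac12$. The budget is $1+6+2=9$, so (9) holds. Every optimizer depends on $X_3$ only through $(Q_1,E)$, and is therefore independent of $X_2$.

Both orderings have value zero. Hence $R(X_1,X_2,X_3)=0$.

**Four sources.** For a reference $X_i$ with $i\le3$, process $X_4$ first. The variable $U_i$ is a function of both sources, and its rate and relevance equal the budget $H(U_i)$. It is therefore a target-minimal optimizer. Likewise, $U_2$ is an optimizer for the reference $X_4$ and the first target $X_2$. Continue as follows.

| Reference | First auxiliary | Second target | Budget | Second auxiliary $T$ | $I(T;X_j)$, $j=1,\dots,4$ |
|---|---|---|---|---|---|
| $X_1$ | $U_1$ | $X_2$ | 2 | $J_1$ | 2, 1, 1, 2 |
| $X_2$ | $U_2$ | $X_1$ | 2 | $G_1$ | 1, 2, 1, 2 |
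| $X_3$ | $U_3$ | $X_1$ | 3 | $(Q_1,G_3)$ | 2, 1, 3, 3 |
| $X_4$ | $U_2$ | $X_1$ | 2 | $G_1$ | 1, 2, 1, 2 |

In each row, $T$ is a function of the first auxiliary and $H(T)$ equals the budget. Distinct values of $T$ induce distinct laws of the second target, so $T$ is feasible.

In rows one, two, and four, the first auxiliary and the second target form a $1/2$-contracting pair, so the optimal relevance is one bit. In row three, Lemma 4 with $Z_1=Q_1$, $Z_2=(G_3,G_4)$, and slopes $1>\frac12>0$ gives an optimal relevance of two bits. Hence every listed $T$ is an optimizer.

The last column shows that $R(X_1,X_2,X_3,X_4)\ge1$. Since $I(X_2;X_3)=1$, the upper bound in (2) completes the proof. ∎

## Conclusions

On subcollections of five or more finite-alphabet sources, the HCI can be any nonnegative set function, and five is the smallest size for which this holds for every number of sources. Monotonicity results such as [1, Lemma 9] therefore need a hypothesis on the source. Our general construction uses large alphabets and does not prescribe the pairwise mutual informations. When all subcollections of size three and four are included, we have determined the possible level sets of the HCI, but not all its possible numerical values.

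## References

[1] J. Østergaard, "Higher-order common information," arXiv:2406.02001, 2024. Numbering refers to the manuscript revised October 2, 2026.

[2] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[3] H. Li and E. K. P. Chong, "A group theoretic model for information," arXiv:0710.1254, 2007.

[4] W. Liu, G. Xu, and B. Chen, "The common information of N dependent random variables," arXiv:1010.3613, 2010.

[5] P. A. Karakasis and W. Saad, "From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning," arXiv:2610.28978, 2026.

[6] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[7] A. Kolchinsky, "Redundancy and synergy in multivariate Gaussians via the Blackwell order," arXiv:2610.07360, 2026.

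[8] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[9] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[10] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[11] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[12] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

[13] P. Harremoës and N. Tishby, "The information bottleneck revisited or how to choose a good distortion measure," in *Proc. IEEE ISIT*, 2007.

[14] J. Armstrong, "Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence," arXiv:2604.26744, 2026.

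[15] A. Kolchinsky, B. D. Tracey, and S. Van Kuyk, "Caveats for information bottleneck in deterministic scenarios," arXiv:1808.07593, 2018.

[16] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," arXiv:2109.06009, 2021.

[17] F. P. Ramsey, "On a problem of formal logic," *Proc. London Math. Soc.*, ser. 2, vol. 30, 1930.
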